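# Discrete-Time Linear Systems with Infinite Robustness Margin at Every Input Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which linear discrete-time plants can be robustly stabilized by state feedback, however long the input delay and however large the bound on their time-varying parameters. The parameters enter affinely and with arbitrary structure. The only spectral assumption is that the nominal eigenvalues on the unit circle, if any, are roots of unity. The answer is a decidable algebraic test that involves neither the delay nor the bound. If the test fails, the margin achievable by causal controllers is finite from an explicit delay onwards. If it holds, each delay and each bound can be handled by a continuous homogeneous feedback and also by a linear periodic one, and a single switching controller regulates the state without knowing either quantity. Linear time-invariant feedback is not enough. We exhibit a four-state multi-input plant whose margin is infinite at every delay $r$, although no predictor feedback with constant gain, and no linear time-invariant controller of any finite order, has a margin above $2^{-r/2}$.

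## 1. Introduction

When a stabilizable linear plant is known exactly, predictor feedback compensates an input delay of any length [2,12]. Under uncertainty, the available guarantees deteriorate as the delay grows [8,10]. Karafyllis and Krstic [10] showed that, for $x(t+1)=(1+d(t))x(t)+u(t-r)$, the deadbeat predictor cannot tolerate uncertainty of size $1/(r+1)$. They attributed the loss to the control problem rather than to the predictor. They also proposed a minimax Lyapunov redesign, which leads to nonlinear homogeneous feedback, and asked when it succeeds.

To separate the limitations of the problem from those of a design, all controllers must be admitted. We consider the plant

$$x(t+1)=Ax(t)+Bu(t-r)+\sum_{i=1}^{l}d_i(t)\big(G_ix(t)+H_iu(t-r)\big),\tag{1.1}$$

where $x(t)\in\Re^n$, $u(t)\in\Re^m$, $r\ge1$, and $d(t)\in[-a,a]^l$ varies arbitrarily with time. As in [10], we set $y_j(t)=u(t-r-1+j)$ and $z=(x,y_1,\dots,y_r)$, so that

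$$z(t+1)=F(d(t),z(t),u(t)).\tag{1.2}$$

The map $F$ is linear in $(z,u)$, and its last block is $u$.

We call the plant *$(a,r)$-stabilizable* if, for every $z(0)$, there are maps $u(t)=\kappa_t(d(0),\dots,d(t-1))$ such that $z(t)\to0$ for every admissible $d$. This covers all causal deterministic controllers, including adaptive and discontinuous ones. The *margin* at delay $r$ is the supremum of such $a$.

Our question is: for which plants is the margin infinite at every delay? We answer it when the eigenvalues of $A$ on the unit circle are roots of unity. Arbitrary stable modes, exponentially unstable modes and chains of integrators are thus allowed. The answer has the following features.

1) It is a necessary and sufficient algebraic condition on $(A,B,G_i,H_i)$.

2) One delay decides all the others. If $1$ is the only possible eigenvalue on the unit circle, an infinite margin at $r=n$ implies an infinite margin at every $r$.

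3) Whenever the condition holds, the minimax formula of [10] gives a continuous robust stabilizer for every $a$ and $r$, provided that its Lyapunov function is replaced by a suitable convex one.

4) For some multi-input plants that satisfy the condition, the best margin of linear time-invariant feedback decays exponentially with $r$. For these plants, the sensitivity to long delays is due entirely to the choice of controller.

The closest earlier results concern continuous time. Wei [18] characterized the patterns of independent, arbitrarily large uncertain entries that allow quadratic stabilization of delay-free single-input systems by linear feedback. Triangular and feedforward structures give sufficient conditions in the presence of delays [9,13]. Examples in which nonlinear robust feedback outperforms linear feedback are due to Petersen [15] and to Blanchini and Megretski [4]. In discrete time, robust stabilizability for a given bound is characterized by the existence of a Lyapunov norm [1,3]. Exact conditions are also known for constant unknown parameters [16], and for mean-square stabilization with delay and white multiplicative noise [19]. We know of no earlier algebraic characterization of the property studied here.

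The paper is organized as follows.

- Section 2 states the test and the main result (Theorem 2.1).
- Section 3 constructs the controllers.
- Section 4 constructs a disturbance that defeats any given controller when the test fails.
- Section 5 proves the separation from linear time-invariant feedback (Theorem 5.1).

*Notation.*

* $|x|$ is the Euclidean norm, $|x|_1$ is the sum of the absolute values of the entries, and $x'$ is the transpose. $\mathbb E$ denotes expectation and $\mathrm i$ the imaginary unit.
* $C>0$ and $\sigma\in(0,1)$ are constants that may change from line to line. They never depend on time, on the disturbance sequence or on the initial state.
* A subspace $S\subseteq\Re^n$ is identified with the subspace $S\times\{0\}$ of the state space of (1.2).

## 2. A Delay-Free Test

We use the following assumption.

**(H1)** *There is an integer $N\ge1$ such that $\lambda^N=1$ for every eigenvalue $\lambda$ of $A$ with $|\lambda|=1$.*

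The test concerns motions on which the uncertainty has no effect.

- A pair $(x,u)$ is *silent* if $G_ix+H_iu=0$ for all $i$.
- A *silent trajectory* is a solution of $x(k+1)=Ax(k)+Bu(k)$ made of silent pairs.
- A *silent mode* is a pair $(\lambda,v)$ with $0\ne v\in\mathbb C^n$, $Av=\lambda v$ and $G_iv=0$ for all $i$. If $\lambda=1$ and $v$ is real, we call $v$ a *silent integrator*.

Consider three properties that a plant may have.

**(P1)** *There is a silent mode $(\lambda,v)$ such that either $|\lambda|<1$, or some complex silent trajectory leads from $v$ to $0$ in finitely many steps.*

**(P2)** *There are a silent integrator $e$ and a silent pair $(x,u)$ with $Ax+Bu=x+e$.*

**(P3)** *There are two linearly independent silent integrators.*

A subspace $T\subseteq\Re^n$ is *invariant* if $AT\subseteq T$ and $G_iT\subseteq T$ for all $i$. In that case (1.1) induces a plant of the same form on $\Re^n/T$, which we call a *quotient*. The choice $T=\{0\}$ is allowed. We say that a plant **passes the test** if every quotient of positive dimension has at least one of the properties (P1), (P2), (P3).

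Roots of unity other than $1$ are handled by the usual lifting [11]. Let $U$ collect the inputs that reach the plant at times $0,\dots,N-1$. Then

$$x(N)=A^Nx(0)+[A^{N-1}B,\dots,B]\,U+\sum_\chi\chi(d)\big(G_\chi x(0)+H_\chi U\big),\tag{2.1}$$

where $\chi$ ranges over the nonconstant monomials with at most one factor from each of $d(0),\dots,d(N-1)$. The *$N$-step plant* is obtained by replacing each $\chi(d)$ with an independent parameter. For $N=1$ it is the original plant.

**Theorem 2.1:** *Suppose that (H1) holds, and let $r_0=Nn+N-1$. The following statements are equivalent.*

**(i)** *The plant (1.1) is $(a,r_0)$-stabilizable for every $a>0$.*

**(ii)** *The $N$-step plant passes the test.*

**(iii)** *For every $a>0$ and $r\ge1$, there is a linear periodic state feedback with finite memory under which*

$$|z(t)|\le C\sigma^t|z(0)|\quad\text{for all } t\ge0 \text{ and all admissible } d.\tag{2.2}$$

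**(iv)** *For every $a>0$ and $r\ge1$, there are a convex, positive definite function $W$, homogeneous of degree 2, and a constant $\sigma<1$ such that*

$$K(z)=\arg\min_u\ \max_{d\in[-a,a]^l}W(F(d,z,u))\tag{2.3}$$

*is single-valued, continuous and homogeneous of degree 1, and $W(F(d,z,K(z)))\le\sigma W(z)$ for all $z$ and all $d\in[-a,a]^l$.*

**(v)** *There is one causal controller, which measures only $x$, such that $x(t)\to0$ and $u(t)\to0$ for every constant delay $r\ge1$, every initial condition and every bounded sequence $d$.*

The proof occupies Sections 3 and 4. Assumption (H1) is used only for (i) $\Rightarrow$ (ii).

**Remark 2.2:** In (P1), $n$ steps always suffice, because the subspaces of states that can be steered silently to $0$ in $k$ steps stop growing by $k=n$. Thus (ii) is a first-order statement over the reals. By the Tarski–Seidenberg theorem, it is decidable for matrices with algebraic entries. For two important classes it reduces to linear algebra (Corollary 4.4).

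**Example 2.3:** Let $A=I$ and $G_i=0$. Every subspace is invariant, and every quotient of dimension at least two has (P3). The quotient with scalar state $p'x$ has (P1) or (P2) exactly when $p'B$ is not a linear combination of the rows $p'H_i$. The test therefore says that $B+\sum d_iH_i$ has full row rank for all $d\in\Re^l$. Deciding whether an affine space of real matrices contains a singular matrix is NP-hard [6], so an easy test cannot be expected in general. $\triangleleft$

**Example 2.4:** Let $n\ge3$ and consider

$$x_1(t+1)=d(t)x_n(t),\qquad x_j(t+1)=x_{j-1}(t)\ \ (1<j<n),\qquad x_n(t+1)=x_{n-1}(t)+u(t-r).$$

For $r\le n-2$, the feedback $u=-x_{n-1-r}$ brings the state to zero for every $d$. The plant has no silent mode, so its margin is finite at $r=n$. Hence, for $N=1$, the delay $r_0=n$ is within one step of the best possible. $\triangleleft$

**Example 2.5:** Without (H1), the answer depends on arithmetic. Consider the following discrete-time relative of the example in [4]:

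$$x(t+1)=e^{\mathrm i\varphi}x(t)+(1+\mathrm i\,d(t))u(t-r),\qquad x\in\mathbb C,\ u\in\Re.$$

If $\varphi/\pi$ is rational, choose $\psi$ with $\sin(\psi-\varphi t)\ne0$ for all integers $t$. The periodic disturbance $d(t)=\cot(\psi-\varphi(t+1))$ keeps $\mathrm{Re}(e^{\mathrm i(\psi-\varphi t)}x(t))$ constant, so the margin is finite.

If $\varphi/\pi$ is irrational, the controller can wait with zero input. It then times a single pulse $u=-\varepsilon|x|$ to arrive when $e^{\mathrm i\varphi}x$ is close to the positive real axis. For any given $a$, a small enough angle and a small enough $\varepsilon$ reduce $|x|$ by a fixed factor. Repeating this shows that the margin is infinite at every delay. Consequently, no semialgebraic condition covers all matrices $A$. $\triangleleft$

## 3. Construction of the Feedback

Fix $a$ and $r$. A *linear scheme* is a law $u(t)=L_t(z(0),\dots,z(t))$ with linear maps $L_t$. The plant is *linearly stabilizable* if some linear scheme achieves (2.2). Restarting that scheme every $M$ steps, where $C\sigma^M\le1/2$, gives a feedback as in (iii).

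For an invariant subspace $S$, let $P$ be the orthogonal projection of the state space of (1.2) onto $S$, and let $Q=I-P$. Then $QF(d,z,u)=QF(d,Qz,u)$, and $Qz$ represents the extended state of the quotient by $S$.

**Lemma 3.1:** *Let $(\lambda,v)$ be as in (P1), and let $S$ be the span of $\mathrm{Re}\,v$ and $\mathrm{Im}\,v$. If the quotient by $S$ is linearly stabilizable, so is the plant.*

**Proof:** Starting from $s\in S$ with no pending inputs, the state moves silently inside $S$ for $r$ steps. After that, it either decays freely or can be steered silently to zero. Hence there are exponentially decaying linear maps $Z_k,U_k$ on $S$ such that

$$Z_0s=s,\qquad Z_{k+1}s=F(d,Z_ks,U_ks)\quad\text{for all } d.$$

Let $L_t$ be a stabilizing scheme for the quotient. Define recursively

$$w(t)=z(t)-\sum_{k<t}Z_{t-k}Pw(k),\qquad u(t)=u^0(t)+\sum_{k\le t}U_{t-k}Pw(k),$$

where $u^0(t)=L_t(Qw(0),\dots,Qw(t))$. This is a linear scheme, and

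$$z(t)=Qw(t)+\sum_{k\le t}Z_{t-k}Pw(k).\tag{3.1}$$

Applying $F$ to (3.1) gives $w(t+1)=F(d(t),Qw(t),u^0(t))$. Thus $Qw$ is a closed-loop solution of the quotient. It follows that $Qw$, $u^0$ and $w$ decay exponentially, and (3.1) yields (2.2). $\triangleleft$

Now let $S\ne\{0\}$ be a subspace spanned by silent integrators. Then $F(d,z+s,u)=F(d,z,u)+s$ for $s\in S$. Since $u(t)$ is a block of $Qz(t+1)$, every solution satisfies

$$|z(t+1)-z(t)|\le C\big(|Qz(t)|+|Qz(t+1)|\big).\tag{3.2}$$

A *maneuver* is a linear law $u(t)=L_t(\alpha,z(0),\dots,z(t))$, with an amplitude $\alpha\in\Re$, that has two properties. It is unchanged when the same $s\in S$ is added to all the $z(k)$, and for all admissible $d$ it guarantees

$$|Qz(t)|\le C\sigma^t\big(|\alpha|+|Qz(0)|\big).\tag{3.3}$$

By (3.2), the state converges to a point of $S$. Let $\mu(d)$ be the limit for $\alpha=1$ and $z(0)=0$. Then $|\mu(d)|\le C$, and linearity gives

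$$|z(t)-Pz(0)-\alpha\mu(d)|\le C\big(\sigma^t|\alpha|+|Qz(0)|\big).\tag{3.4}$$

The maneuver *pushes along* a unit vector $\eta\in S$ if $\eta'\mu(d)\ge1$ for all admissible $d$.

The component of $\mu(d)$ perpendicular to $\eta$ may be very large. If the state points along $\eta$, however, this component affects its norm only to second order in the amplitude. This suggests a nonlinear law that always pushes against the current state. The next lemma obtains the same effect linearly, by storing the state as a combination of many directions and giving each direction its own time slot. The use of vertex coordinates as a controller state goes back to polyhedral designs such as [5].

**Lemma 3.2:** *If every unit vector of $S$ has a maneuver that pushes along it, the plant is linearly stabilizable.*

**Proof:** Suppose that a maneuver pushes along $\eta$ and has $|\mu|\le C$. With its amplitude doubled, it pushes along every unit vector within $1/(2C)$ of $\eta$. By compactness, finitely many maneuvers therefore suffice. They share the constants in (3.3) and (3.4), and a bound $|\mu|\le R_0$.

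The set $\Gamma_\eta=\{\mu\in S:\eta'\mu\ge1,\ |\mu|\le R_0\}$ lies in a full-dimensional simplex of $S$ whose vertices satisfy $\eta'\mu\ge1$ and $|\mu|\le R$. By rotational symmetry, $R>1$ can be chosen independently of $\eta$. With $\varepsilon=R^{-2}$, each vertex satisfies

$$|\eta-\varepsilon\mu|^2\le1-2\varepsilon+\varepsilon^2R^2=1-\varepsilon.$$

Fix $\theta\in(\sqrt{1-\varepsilon},1)$. Choose unit vectors $\eta_1,\dots,\eta_J\in S$ so densely that every vector of $S$ of norm at most $\sqrt{1-\varepsilon}$ can be written as $V\alpha:=\sum_j\alpha_j\eta_j$ with $|\alpha|_1\le\theta$.

As $\mu$ runs over the vertices of the simplex for $\eta_j$, the vectors $(1,-\varepsilon\mu)$ form a basis of $\Re\times S$. Map each of them to such a coefficient vector of $\eta_j-\varepsilon\mu$. This defines a linear map $\Lambda_j:\Re\times S\to\Re^J$ with

$$V\Lambda_j(\beta,s)=\beta\eta_j+s,\qquad|\Lambda_j(1,-\varepsilon\mu)|_1\le\theta\quad\text{for all }\mu\in\Gamma_{\eta_j}.\tag{3.5}$$

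The controller stores $\alpha\in\Re^J$, initialized linearly so that $V\alpha=Pz(0)$. It works in rounds of $J$ slots, each of length $M$. In slot $j$ it runs a maneuver that pushes along $\eta_j$, with amplitude $-\varepsilon\alpha_j$, and records the resulting change $\Delta_j$ of $Pz$. At the end of the round it replaces $\alpha$ by

$$\alpha^+=\sum_{j=1}^J\Lambda_j(\alpha_j,\Delta_j).$$

This is a linear scheme. By (3.5), $V\alpha=Pz$ at the start of every round.

Let $q_j$ be the value of $|Qz|$ at the start of slot $j$, and set $q=q_1$ and $q^+=q_{J+1}$. Inequalities (3.3) and (3.4) give

$$q_{j+1}\le C\sigma^M(|\alpha|_1+q_j),\qquad|\Delta_j+\varepsilon\alpha_j\mu_j|\le C(\sigma^M|\alpha_j|+q_j)$$

for some $\mu_j\in\Gamma_{\eta_j}$. Together with (3.5), these imply

$$|\alpha^+|_1\le(\theta+C\sigma^M)|\alpha|_1+Cq,\qquad q^+\le C\sigma^M(|\alpha|_1+q),$$

with $C$ independent of $M$. As $M\to\infty$, the nonnegative matrix of this recursion tends to a matrix with spectral radius $\theta<1$. For large $M$, both $|\alpha|_1$ and $q$ therefore decay exponentially. Within a round we have $|z|\le C(|\alpha|_1+q)$, so (2.2) follows. $\triangleleft$

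**Lemma 3.3:** *The plant is linearly stabilizable in each of the following cases.*

**(a)** *(P2) holds, and the quotient by the span of $e$ is linearly stabilizable.*

**(b)** *$S$ is a plane spanned by silent integrators, and the quotient by each line through the origin of $S$ is linearly stabilizable.*

**Proof:** We construct the maneuvers required by Lemma 3.2.

(a) Let $(x^*,u^*)$ be the pair in (P2), scaled so that $|e|=1$, and let $S$ be the span of $e$. With $z^*=(x^*,u^*,\dots,u^*)$, the sequence $z^*+te$ solves (1.2) with input $u^*$ for every $d$.

Let $L_t$ stabilize the quotient. When this scheme is applied to $Qz$, (3.2) gives $|z(t)-z(0)|\le C_1|Qz(0)|$ for all $t$ and some constant $C_1$. For $t<t_1$, use

$$u(t)=\alpha u^*+L_t\big(Q(z(0)-\alpha z^*),\dots,Q(z(t)-\alpha z^*)\big).$$

At time $t_1$, restart the scheme and apply it to $Qz$.

Up to time $t_1$, the difference $z(t)-\alpha(z^*+te)$ is a closed-loop solution under $L_t$. Hence this law is a maneuver. For $\alpha=1$ and $z(0)=0$, we obtain $|z(t_1)-t_1e|\le C_1|z^*|$, and then

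$$|\mu(d)-t_1e|\le(C_1+C_1^2)|z^*|.$$

For large $t_1$, the maneuver pushes along $e$. Reversing the sign of $\alpha$ gives one that pushes along $-e$.

(b) Given a unit vector $\eta\in S$, let $Q_\eta$ be the orthogonal projection whose kernel is the line $S\cap\eta^\perp$. The sequence $w(t)=z(t)-Pz(0)-\alpha\eta$ solves (1.2) with the same input as $z$. Apply to $Q_\eta w$ the scheme that stabilizes the quotient by this line.

Since $Q_\eta w(0)=Qz(0)-\alpha\eta$ and $Qz=QQ_\eta w$, inequality (3.3) holds. Moreover $\eta'w(t)\to0$, so $\eta'\mu(d)=1$. $\triangleleft$

**Proof of Theorem 2.1, (ii) $\Rightarrow$ (iii):** A plant of dimension zero is linearly stabilizable with $u=0$. Every quotient of a plant that passes the test also passes it. By Lemma 3.1, Lemma 3.3 and induction on the dimension, every plant that passes the test is linearly stabilizable for all bounds and delays.

Apply this to the $N$-step plant, with bound $\max(1,a)^N$ and delay $r$. By (2.1), computing the inputs in blocks of length $N$ gives a stabilizing linear scheme for (1.1) with delay $Nr$. For delay $r$, pass its output through an initially zero buffer of length $Nr-r$. $\triangleleft$

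The remaining constructions use familiar tools: dynamic programming as in [1,3], and switching among candidate controllers as in [7].

**Proof of Theorem 2.1, (iii) $\Rightarrow$ (iv) $\Rightarrow$ (v) $\Rightarrow$ (i):** Define $W_1(z)=|z|^2$ and

$$W_{k+1}(z)=|z|^2+\min_u\max_dW_k(F(d,z,u)).$$

The functions $W_k-|\cdot|^2$ are convex, nonnegative, homogeneous of degree 2 and nondecreasing in $k$. Since $W_k$ is the minimax value of $\sum_{t<k}|z(t)|^2$, (2.2) gives $W_k(z)\le C|z|^2$. In particular, the minimizers satisfy $|u|^2\le C|z|^2$. The limit $W$ is finite and convex, and the convergence is locally uniform. Therefore

$$W(z)=|z|^2+\min_u\max_dW(F(d,z,u)).$$

Because $u$ is a block of $F$ and $W-|\cdot|^2$ is convex, the objective is strictly convex in $u$. Its minimizer $K(z)$ is thus unique and homogeneous of degree 1. It is locally bounded and has a closed graph, so it is continuous. Finally, $W(F(d,z,K(z)))\le(1-1/C)W(z)$. This proves (iv).

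For (v), list the pairs $(a,r)$ of positive integers so that each appears infinitely often. For the current pair, issue zero inputs for $r$ steps. Then form $z$ from $x$ and the last $r$ issued inputs, and apply the corresponding feedback $K$. Move to the next pair as soon as $W(z(t+1))\le\sigma W(z(t))$ fails.

A pair with the true delay and a sufficient bound is never abandoned. Hence the switching stops, and from then on $W(z(t))\to0$. This proves (v), and (i) is immediate from (v). $\triangleleft$

## 4. Necessity of the Test

We first show that convergence can be made uniform when the disturbance takes finitely many values.

**Lemma 4.1:** *Suppose that the plant is $(a,r)$-stabilizable, and let $\Omega\subset[-a,a]^l$ be finite. Then the maps $\kappa_t$ can be chosen so that $|z(t)|\le C\sigma^t|z(0)|$ for all $d$ with values in $\Omega$.*

**Proof:** Start from a coordinate vector, use its maps $\kappa_t$, and stop when $|z(t)|_1\le1/2$. By König's lemma, the stopping time has a bound $M$, common to all coordinate vectors and all $\Omega$-valued sequences. Until the stopping time, $|z(t)|_1\le C$.

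Expand an arbitrary $z(0)$ in coordinate vectors, and superpose the corresponding inputs. Whenever a component stops, expand its current state and repeat. All components are known from the past of $d$. Each repetition at least halves the sum of the absolute coefficients, so $|z(t)|_1\le C2^{-\lfloor t/M\rfloor}|z(0)|_1$. $\triangleleft$

Let $E$ be the span of all silent integrators. For a pair $(x,v)$, write $g_i=G_ix+H_iv$ and $\|g\|=\sum_i|g_i|$. The next lemma shows that, when all three properties fail, a displacement outside $E$ must excite the uncertain terms. Its proof uses standard subspaces of geometric control theory [17].

**Lemma 4.2:** *Suppose that $A$ has no eigenvalue on the unit circle other than $1$, and that none of (P1), (P2), (P3) holds. Then every bounded solution of*

$$x(k+1)=Ax(k)+Bv(k)+w(k),\qquad v(0)=\dots=v(n-1)=0,$$

*satisfies*

$$\operatorname{dist}(x(0),E)\le C\sum_{k\ge0}\sigma^k\rho(k),\qquad\text{where }\rho(k)=\|g(k)\|+|w(k)|.\tag{4.1}$$

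**Proof:** We repeatedly use the following fact: in finite dimensions, if a linear map vanishes on the kernel of a second one, its values are bounded in norm by a constant times those of the second.

Let $\mathcal N$ be the $A$-invariant subspace $\{x:G_iA^kx=0\text{ for all }i\text{ and }0\le k<n\}$. Let $\mathcal V\supseteq\mathcal N$ be the subspace of states from which a silent trajectory with $n$ steps starts. Then

$$\operatorname{dist}(x(0),\mathcal N)\le C\sum_{j<n}\rho(j),\qquad\operatorname{dist}(x(k),\mathcal V)\le C\sum_{j<n}\rho(k+j).\tag{4.2}$$

The subspaces of states that admit $k$ silent steps stop decreasing by $k=n$. Hence there is a linear map $K_0$ on $\mathcal V$ such that $(x,K_0x)$ is silent and $A_0x:=Ax+BK_0x\in\mathcal V$ for all $x\in\mathcal V$. Set

$$\mathcal U=\{v:Bv\in\mathcal V,\ H_iv=0\text{ for all }i\},\qquad\mathcal R=\sum_{k<n}A_0^kB\,\mathcal U.$$

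The subspace $\mathcal R$ is $A_0$-invariant. Each of its states can be steered silently to zero with inputs in $K_0x+\mathcal U$.

Let $[x]$ denote the class of $x$ in $\mathcal V/\mathcal R$, and let $\bar A$ be the map induced by $A_0$. If $(x,v)$ is silent and both $x$ and $Ax+Bv$ lie in $\mathcal V$, then $v-K_0x\in\mathcal U$. Consequently,

$$[Ax+Bv]=\bar A[x].\tag{4.3}$$

Let $\bar A_u$ be the restriction of $\bar A$ to its spectral subspace for $|\lambda|>1$. Let $\Pi x$ be the spectral projection of $[x]$ onto that subspace, and extend $\Pi$ linearly to $\Re^n$. By (4.3), the error $\delta(k)=\Pi x(k+1)-\bar A_u\Pi x(k)$ satisfies

$$|\delta(k)|\le C\big(\operatorname{dist}(x(k),\mathcal V)+\operatorname{dist}(x(k+1),\mathcal V)+\rho(k)\big).$$

Boundedness gives $\Pi x(0)=-\sum_{k\ge0}\bar A_u^{-k-1}\delta(k)$. By (4.2), both $|\Pi x(0)|$ and $\operatorname{dist}(x(0),\mathcal N)$ are therefore bounded by the right-hand side of (4.1). It remains to show that $\mathcal N\cap\ker\Pi\subseteq E$.

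By (4.3) with $v=0$, the subspace $\mathcal N\cap\ker\Pi$ is $A$-invariant. Each of its eigenvectors gives a silent mode $(\lambda,v)$. The case $|\lambda|<1$ would give (P1). If $|\lambda|>1$, then $[v]=\Pi v=0$, so $v$ lies in the complexification of $\mathcal R$, which again gives (P1). Hence $\lambda=1$. A nontrivial Jordan chain in this subspace would give (P2) with $u=0$. Thus $A$ is the identity on it, and it lies in $E$. $\triangleleft$

We now construct the disturbance. A large random part forces the uncertain terms $g_i$ to lie almost in $E$. A smaller part, which depends on the state, then cancels any progress along $E$.

**Lemma 4.3:** *Under the hypotheses of Lemma 4.2, with $n\ge1$, there is $a>0$ such that the plant is not $(a,r)$-stabilizable for any $r\ge n$.*

**Proof:** Since (P3) fails, $\dim E\le1$. If $E=\{0\}$, let $p=0$ and choose any $x_0\ne0$. Otherwise, let $x_0$ span $E$. In this case, since (P2) fails, there is $p$ with $p'x_0=1$ and $p'(Ax+Bv-x)=0$ for all silent pairs. In both cases there is $c>0$ such that, for all $x$ and $v$,

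$$|p'(Ax+Bv-x)|\le c\|g\|,\qquad|x|\le c\big(|p'x|+\operatorname{dist}(x,E)\big).\tag{4.4}$$

With $C$ and $\sigma$ from (4.1), set

$$b=2c^2,\qquad h=\frac{2clC(1+b)}{1-\sigma},\qquad a=h+b.$$

Suppose that the plant is $(a,r)$-stabilizable for some $r\ge n$. Start from $z(0)=(x_0,0,\dots,0)$, and use the inputs of Lemma 4.1 for $\Omega=\{\pm h\pm b\}^l$. Let $\omega_i(t)$ be independent uniform signs, and let $\mathcal F_t$ be generated by the signs before time $t$. Write $g_i(t)=G_ix(t)+H_iy_1(t)$ and apply

$$d_i(t)=h\,\omega_i(t)+b\operatorname{sgn}(p'g_i(t)),\qquad\text{where }\operatorname{sgn}0=1.$$

By Lemma 4.1, $Z=\sum_{t\ge0}\mathbb E\|g(t)\|$ is finite.

Fix $s$ and $i$, and define

$$\tilde x(k)=\mathbb E[\omega_i(s)x(s+1+k)\mid\mathcal F_s],\qquad\tilde v(k)=\mathbb E[\omega_i(s)y_1(s+1+k)\mid\mathcal F_s].$$

Then $\tilde x(0)=hg_i(s)$. For $k<r$, the input $y_1(s+1+k)$ is $\mathcal F_s$-measurable, so $\tilde v(k)=0$. For $t>s$, the terms $h\omega_j(t)g_j(t)$ have zero conditional mean given $\mathcal F_t$. Hence $(\tilde x,\tilde v)$ is a bounded solution of the equation in Lemma 4.2, in which $w$ comes only from the terms containing $b$. Thus

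$$\rho(k)\le(1+b)\,\mathbb E\big[\|g(s+1+k)\|\mid\mathcal F_s\big].$$

Apply (4.1), take expectations, and sum over $s$ and $i$. This gives

$$\sum_{s,i}\mathbb E\operatorname{dist}(g_i(s),E)\le\frac{lC(1+b)}{h(1-\sigma)}Z=\frac Z{2c}.$$

The second inequality in (4.4) now implies

$$\sum_{t,i}\mathbb E|p'g_i(t)|\ge\frac Z{2c}.\tag{4.5}$$

If $E=\{0\}$, then $p=0$ and (4.5) gives $Z=0$. Almost every sample path is then a bounded silent trajectory whose first $n$ inputs vanish. By (4.1), $x_0=0$, a contradiction.

If $E\ne\{0\}$, then (4.4) and (4.5) give

$$-1=\sum_t\mathbb E\,p'\big(x(t+1)-x(t)\big)\ge-cZ+b\sum_{t,i}\mathbb E|p'g_i(t)|\ge0,$$

which is again a contradiction. $\triangleleft$

**Proof of Theorem 2.1, (i) $\Rightarrow$ (ii):** We first show that the $N$-step plant is $(\bar a,n)$-stabilizable for every $\bar a$. Let $\nu$ be the number of monomials in (2.1). Set $a=\max(1,\nu\bar a)$ and $\Omega=\{-a,0,a\}^l$.

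Given a monomial $\chi$ of degree $k$, choose its factors uniformly in $\{-a,a\}^k$, subject to a prescribed sign of their product. Set all other entries of $d(0),\dots,d(N-1)$ to zero. Then $\chi$ has mean $\pm a^k$, and every other nonconstant monomial has mean zero. By mixing these distributions with the zero sequence, we can realize any $\delta\in[-\bar a,\bar a]^\nu$ as the vector of means under a distribution on $\Omega^N$. Fix one such distribution for each $\delta$.

Given parameters $\delta(0),\delta(1),\dots$ of the $N$-step plant, draw the successive blocks of $d$ independently from these distributions. Control (1.1), with delay $r_0$, as in Lemma 4.1.

Let $U(k)$ collect the inputs that reach the plant at times $Nk,\dots,Nk+N-1$. By the choice of $r_0$, it depends only on the blocks of $d$ with index at most $k-n-1$. The blocks $U(0),\dots,U(n-1)$ can be prescribed through $z(0)$. Moreover, $(x(Nk),U(k))$ is independent of block $k$. Therefore $\mathbb Ex(Nk)$ and $\mathbb EU(k)$ solve the $N$-step plant with parameters $\delta(k)$, under an admissible control with delay $n$. They converge to zero by Lemma 4.1.

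Stabilizability passes to quotients: lift the initial state and use the same maps $\kappa_t$. By (H1), each quotient of the $N$-step plant has no eigenvalue on the unit circle other than $1$, and its dimension is at most $n$. If that dimension is positive, Lemma 4.3 shows that the quotient has one of (P1), (P2), (P3). $\triangleleft$

Property (P3) is the only one that forces us to examine a continuum of quotients. It is not needed in the following two cases. The first includes the single-input plants of [10, Theorem 3.2] that satisfy (H1) with $N=1$. The second includes interval matrices. It also includes norm-bounded uncertainty blocks, since (i) depends only on the linear span of the matrices $[G_i\ H_i]$.

**Corollary 4.4:** *Suppose that (H1) holds, and that either $m=N=1$ or every matrix $[G_i\ H_i]$ has rank at most one. Starting from the $N$-step plant, take the quotient of Lemma 3.1 or of Lemma 3.3(a), in any order, for as long as (P1) or (P2) holds. Statements (i)–(v) hold if and only if this procedure reaches dimension zero. It stops after at most $n$ steps.*

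**Proof:** Sufficiency follows from Lemmas 3.1 and 3.3(a), as in the proof of (ii) $\Rightarrow$ (iii). Both classes are preserved by the lifting and by quotients. For necessity, it therefore suffices to show that a plant of positive dimension in either class that passes the test has (P1) or (P2).

If $m=1$, property (P3) gives $\operatorname{rank}[A-I,\ B]<n$. This is impossible, because a plant that passes the test is stabilizable.

In the rank-one case, suppose that only (P3) holds. Choose a hyperplane $T$ of $E$ that contains none of the nonzero ranges of the matrices $[G_i\ H_i]$. A pair is then silent modulo $T$ exactly when it is silent.

Let $(\lambda,v)$ be a silent mode modulo $T$, so that $Av=\lambda v+\tau$ with $\tau$ in the complexification of $T$. If $\lambda=1$, then $\tau=0$, because (P2) fails. If $\lambda\ne1$, then $v+\tau/(\lambda-1)$ is an exact eigenvector. Thus all silent modes of the quotient come from silent modes of the plant. It follows that the quotient has neither (P3), nor (P2), nor a silent mode with $|\lambda|<1$.

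Finally, suppose that the vector $v$ of such a mode can be steered silently to some $\tau$ in the complexification of $T$. If $\lambda=1$, the silent mode $v-\tau\ne0$ can be steered to zero. If $\lambda\ne1$, waiting one step before steering leads to $\lambda\tau$, while waiting afterwards leads to $\tau$. An affine combination of these two trajectories leads from $v$ to zero. Both cases give (P1) for the plant, which was excluded. The quotient by $T$ thus has none of the three properties, a contradiction. $\triangleleft$

## 5. Comparison with Linear Time-Invariant Feedback

Outside the two classes of Corollary 4.4, property (P3) can be decisive. Identify $\Re^2$ with $\mathbb C$, write $\gamma=d_1+\mathrm i\,d_2$, and consider

$$\begin{aligned}\xi(t+1)&=\xi(t)+u_1(t-r)+d_3(t)\zeta(t),\\ \zeta(t+1)&=2\zeta(t)+u_2(t-r)+\gamma(t)u_3(t-r)-\overline{\gamma(t)}\;\overline{u_1(t-r)},\end{aligned}\tag{5.1}$$

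where $\xi,\zeta,u_1,u_2,u_3\in\mathbb C$. This is a real plant of the form (1.1) with $n=4$, $m=6$ and $l=3$. It satisfies (H1) with $N=1$.

A linear time-invariant controller has the form

$$w(t+1)=A_cw(t)+B_cz(t),\qquad u(t)=C_cw(t)+D_cz(t),\tag{5.2}$$

with real-linear maps and a state $w$ of any finite dimension, possibly zero. This includes every predictor feedback with constant gain.

**Theorem 5.1:** *For the plant (5.1), the following hold.*

**(a)** *Statements (i)–(v) of Theorem 2.1 are true. In particular, the margin is infinite at every delay.*

**(b)** *If $a\ge2^{-r/2}$, no controller (5.2) makes $(z,w)=0$ robustly globally asymptotically stable.*

**(c)** *If $a\le\frac12\,2^{-r/2}$, a deadbeat predictor feedback achieves (2.2).*

**Proof:** (a) The $\xi$-plane is spanned by silent integrators. Fix $\eta\in\mathbb C$ with $|\eta|=1$, and take the quotient by the line $\mathrm i\eta\Re$ of that plane.

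In this quotient, the direction $\zeta=\mathrm i\eta$ is a silent mode, and $u_2$ steers it to zero. Removing it leaves the two states $\mathrm{Re}(\bar\eta\xi)$ and $\mathrm{Re}(\bar\eta\zeta)$. For these, the zero state and the input $u=(\eta,0,\eta^3)$ form a silent pair, because

$$\mathrm{Re}\big(\bar\eta(\gamma\eta^3-\bar\gamma\bar\eta)\big)=\mathrm{Re}\big(\gamma\eta^2-\overline{\gamma\eta^2}\big)=0.$$

This pair increases $\mathrm{Re}(\bar\eta\xi)$ by one, so (P2) holds. The remaining scalar plant has (P1). By Lemmas 3.1 and 3.3(a), the quotient by each line is linearly stabilizable for all $a$ and $r$. Lemma 3.3(b) now gives (iii).

(b) Fix a controller (5.2). We construct a random disturbance under which the mean of the closed-loop state is a nonzero constant. The obstruction is a singular steady-state gain, as in the theory of integral control [14].

With $z=(\xi,\zeta,u,\dots,u)$, consider the equations

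$$w=A_cw+B_cz,\qquad u=C_cw+D_cz,\qquad\zeta+u_2=0.\tag{5.3}$$

There are two more real unknowns than equations, so the solution space contains a real plane. We claim that this plane has a nonzero point at which, for some $\gamma_0$ with $|\gamma_0|\le1$,

$$u_1+\ell(u)=0,\qquad\text{where }\ell(u)=\gamma_0u_3-\bar\gamma_0\bar u_1.\tag{5.4}$$

If $u_1$ vanishes at a nonzero point of the plane, take $\gamma_0=0$. Otherwise, the plane is parametrized by $u_1=c\in\mathbb C$, and $u_3=\alpha c+\beta\bar c$ for some $\alpha,\beta\in\mathbb C$. For $|c|=1$ we have $u_3/c^3=f(\bar c)$, where $f(y)=\alpha y^2+\beta y^4$.

The polynomial $f$ takes a value in $(-\infty,0]$ on the unit circle. Otherwise its winding number there would be zero, which contradicts the argument principle because $f(0)=0$. Hence $u_3=-sc^3$ for some $|c|=1$ and $s\ge0$. The choice $\gamma_0=\bar c^2/(1+s)$ then gives (5.4).

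Denote this point by $(\xi^*,\zeta^*,u^*,w^*)$. Let $\omega(t)$, $t\in\mathbb Z$, be independent uniform signs, and apply the admissible disturbance

$$\gamma(t)=2^{-r/2}\gamma_0\,\omega(t),\qquad d_3(t)=2^{-r/2}\omega(t-r-1).$$

Take $\xi(0)=\xi^*$, $w(0)=w^*$, all pending inputs equal to $u^*$, and

$$\zeta(0)=\zeta^*+2^{-r/2}\sum_{k=-r-1}^{-1}2^{-1-k}\omega(k)\ell(u^*).$$

Write $v(t)=u(t-r)$, with $v(t)=u^*$ for $t<r$. Then

$$\zeta(t)=2^t\zeta^*+\sum_{k=0}^{t-1}2^{t-1-k}v_2(k)+2^{-r/2}\sum_{k=-r-1}^{t-1}2^{t-1-k}\omega(k)\ell(v(k)).$$

Because of the delay, $v(k)$ depends only on signs with index below $k-r$. In particular, for $k\le t-1$ it does not depend on $\omega(t-r-1)$. When we multiply the last formula by $d_3(t)$ and take expectations, only the term $k=t-r-1$ of the second sum survives. Also, $\mathbb E[\omega(t)\ell(v(t))]=0$. Hence

$$\begin{aligned}\mathbb E\xi(t+1)&=\mathbb E\xi(t)+\mathbb Ev_1(t)+\ell\big(\mathbb Ev(t-r-1)\big),\\ \mathbb E\zeta(t+1)&=2\,\mathbb E\zeta(t)+\mathbb Ev_2(t).\end{aligned}$$

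The means satisfy (5.2) as well. By (5.3), (5.4) and induction, they remain at the chosen nonzero point for all $t$. The initial states are bounded, so robust global asymptotic stability would force the means to converge to zero. This proves (b).

(c) Set $u_3=0$, $u_1=-\hat\xi$ and $u_2=-2\hat\zeta$, where $(\hat\xi,\hat\zeta)$ is the nominal $r$-step prediction. Then $u_1(t+1)=-d_3(t)\zeta(t)$ and, for $t>r$,

$$\zeta(t)=-\sum_{k=0}^r2^k\,\overline{\gamma(t-1-k)\,u_1(t-1-k-r)},\qquad\xi(t)=\sum_{k=0}^rd_3(t-1-k)\zeta(t-1-k).$$

For $t\ge2r+2$, the value $|\zeta(t)|$ is therefore at most $\sqrt2\,a^22^{r+1}\le1/\sqrt2$ times the largest of its preceding $2r+2$ values. Thus $\zeta$ decays exponentially, and so do $\xi$, $u_1$ and, by (5.1), $u_2$. $\triangleleft$

**Remark 5.2:** The nonlinear mechanism can be seen directly. Keep the deadbeat predictor for $u_2$. Starting from $\zeta=0$ and no pending inputs, send a single pulse

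$$u_1=-\varepsilon\xi,\qquad u_3=-\varepsilon\xi^3/|\xi|^2.$$

The delay still amplifies the uncertainty by about $2^r$, but the resulting error is perpendicular to $\xi$. After $2r+2$ steps, $\xi$ has been multiplied by $1-\varepsilon+\mathrm i\varepsilon s$, where $s$ is real and $|s|\le2^{r+3}a^2$. For small $\varepsilon$, this factor has modulus less than one.

## 6. Concluding Remarks

For linear plants with affine time-varying uncertainty whose eigenvalues on the unit circle are roots of unity, an algebraic test decides whether the robustness margin is infinite at every input delay (Theorem 2.1). For this property, arbitrary causal controllers, continuous homogeneous feedback and linear periodic feedback are equally powerful. Linear time-invariant feedback is strictly weaker, and its margin can vanish exponentially fast while the true margin stays infinite (Theorem 5.1).

The results concern stabilizability and make no claim about performance: the constructed controllers may converge slowly when $a$ or $r$ is large. Two problems are not settled here. The first is the case of other eigenvalues on the unit circle, where no semialgebraic test can exist (Example 2.5). The second is to decide, for a plant that fails the test, whether its finite margin stays bounded away from zero as the delay grows.

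## References

[1] Alves Lima, T., M. Della Rossa and A. Girard, "Feedback Stabilization of Switched Systems: Memory is not needed", arXiv:2605.19709, 2026.

[2] Artstein, Z., "Linear Systems with Delayed Controls: A Reduction", *IEEE Transactions on Automatic Control*, 27, 1982, 869-879.

[3] Blanchini, F., "Nonquadratic Lyapunov Functions for Robust Control", *Automatica*, 31(3), 1995, 451-461.

[4] Blanchini, F. and A. Megretski, "Robust State Feedback Control of LTV Systems: Nonlinear is Better than Linear", *IEEE Transactions on Automatic Control*, 44(4), 1999, 802-807.

[5] Blanchini, F., S. Miani and C. Savorgnan, "Stability Results for Linear Parameter Varying and Switching Systems", *Automatica*, 43(10), 2007, 1817-1823.

[6] Buss, J. F., G. S. Frandsen and J. O. Shallit, "The Computational Complexity of Some Problems of Linear Algebra", *Journal of Computer and System Sciences*, 58(3), 1999, 572-596.

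[7] Fu, M. and B. R. Barmish, "Adaptive Stabilization of Linear Systems via Switching Control", *IEEE Transactions on Automatic Control*, 31(12), 1986, 1097-1103.

[8] Gonzalez, A., A. Sala, P. Garcia and P. Albertos, "Robustness Analysis of Discrete Predictor-Based Controllers for Input-Delay Systems", *International Journal of Systems Science*, 44(2), 2013, 232-239.

[9] Hashimoto, T. and T. Amemiya, "Output Feedback Stabilization of Linear Time-Varying Uncertain Delay Systems", *Mathematical Problems in Engineering*, 2009, Article ID 457468.

[10] Karafyllis, I. and M. Krstic, "Robust Predictor Feedback for Discrete-Time Systems with Input Delays", arXiv:1212.0767, 2012.

[11] Khargonekar, P. P., K. Poolla and A. Tannenbaum, "Robust Control of Linear Time-Invariant Plants Using Periodic Compensation", *IEEE Transactions on Automatic Control*, 30(11), 1985, 1088-1096.

[12] Krstic, M., *Delay Compensation for Nonlinear, Adaptive, and PDE Systems*, Birkhäuser, Boston, 2009.

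[13] Mazenc, F., S. Mondié and R. Francisco, "Global Asymptotic Stabilization of Feedforward Systems with Delay in the Input", *IEEE Transactions on Automatic Control*, 49(5), 2004, 844-850.

[14] Morari, M., "Robust Stability of Systems with Integral Control", *IEEE Transactions on Automatic Control*, 30(6), 1985, 574-577.

[15] Petersen, I. R., "Quadratic Stabilizability of Uncertain Linear Systems: Existence of a Nonlinear Stabilizing Control Does Not Imply Existence of a Linear Stabilizing Control", *IEEE Transactions on Automatic Control*, 30(3), 1985, 291-293.

[16] Shakouri, A., M. Heidema and H. J. van Waarde, "Robust Stabilization of Discrete-Time Linear Systems Requires Nonlinear Dynamic Feedback", arXiv:2608.19010, 2026.

[17] Trentelman, H. L., A. A. Stoorvogel and M. Hautus, *Control Theory for Linear Systems*, Springer, London, 2001.

[18] Wei, K., "Quadratic Stabilizability of Linear Systems with Structural Independent Time-Varying Uncertainties", *IEEE Transactions on Automatic Control*, 35(3), 1990, 268-277.

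[19] Zhang, H., L. Li, J. Xu and M. Fu, "Linear Quadratic Regulation and Stabilization of Discrete-Time Systems with Delay and Multiplicative Noise", *IEEE Transactions on Automatic Control*, 60(10), 2015, 2599-2613.
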